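# A Short Proof of the Minimax Rates for Locally Private and Robust Mean Estimation and Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit mean estimation under local differential privacy (LDP), Huber corruption and heavy tails. Zhou and Zhang determined the high-probability minimax error when corruption follows privatization (LTC) and when it precedes it (CTL). We give a short, elementary proof that treats both orders at once. The lower bound uses one likelihood ratio, the Cauchy–Schwarz inequality and the pigeonhole principle. The upper bound uses one bias computation and one application of Hoeffding's inequality. The two bounds match up to absolute constants for every sample size and every failure probability below $1/2$. The same two lemmas also give the rates for online and offline multi-armed bandits (MABs).

## 1 Introduction

In a multi-armed bandit, a learner repeatedly picks an action and sees a noisy reward for that action alone. Consider a news service that chooses an article for each visitor and learns from the time spent reading it. Two concerns limit what the service can learn.

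**Privacy.** Reading time reveals a visitor's interests. Under LDP, the visitor's device randomizes this number before reporting it.

**Robustness.** Honest reading times can be heavy-tailed, and some reports can be forged. A forger may act on the device, before the randomization, or on the network, after it.

Zhou and Zhang [ZZ24] showed that the forger's position matters. At privacy level $\varepsilon$, corrupting a fraction $\alpha$ of the private reports is as harmful as corrupting a fraction $\alpha/\varepsilon$ of the raw values. Their central result is a tight rate for mean estimation [ZZ24, Theorem 1], on which they build their bandit results.

Their lower bound combines five outside tools: maximal coupling, the Bretagnolle–Huber inequality, a strong data processing inequality [DJW18], a total variation contraction [KOV14], and an indistinguishability theorem for the Huber model [CGR18]. Their upper bound is proved separately for each setting. It uses the Chernoff, Hoeffding and Bernstein inequalities, a case split on the tail index, and a minimum sample size. This leads us to ask:

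*Can one elementary argument give these rates for every order of privacy and corruption?*

**Our contributions.** We give such an argument.

1. We reprove the mean estimation theorem in full (Theorem 1, Appendices A and B). The only result imported is Hoeffding's inequality. The proof gives absolute constants and needs no burn-in period.

2. From the same two lemmas we obtain the online theorem [ZZ24, Theorem 2] and the offline bounds [ZZ24, Propositions 5 and 6]. In the online upper bound, $\log T$ is replaced by $\log K$ and the additive burn-in term disappears.

**Related Work.** The rates are due to [ZZ24]. Our contribution is the shorter proof, whose ingredients have the following sources.

Li et al. [LBY23] treat CTL in mean squared error. Cheu et al. [CSU21] prove the $1/\varepsilon$ amplification for binary data by reducing to randomized response. Like them, we compare an attacked null distribution with an unattacked alternative. Distributions with one rare large value are the standard hard instances for heavy tails [BCL13; DJW18]. Reading the LDP inequality as a mixture decomposition is familiar from the analysis of shuffling [FMT21].

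Our second moment bound is an elementary special case of the $\chi^2$ contraction of Duchi and Ruan [DR18], and comparing several hypotheses with one reference law is classical [Tsy09, Chapter 2]. The high-probability LDP lower bound of [AFRS25], for bounded uncorrupted data, combines [DJW18] with a two-point lemma of Ma et al. [MVS24]. We need neither.

Our randomizer is the standard one-bit mechanism [DJW18; RS20; RZLS20], a version of which is used in [ZZ24]. Its debiased output has also been analyzed under both orders of corruption in preference learning [ZWO25]. Running a non-private bandit algorithm on privatized rewards goes back at least to [RZLS20; ZCHLW20].

## 2 Problem Setup

Throughout, $k>1$ and $\varepsilon\in(0,1]$. (At $\varepsilon=0$ the rate formulas are undefined.) We write $D_x$ for the point mass at $x$.

**Definition 1 ($\varepsilon$-LDP).** A mechanism $Q$ maps an input $x\in\mathbb R$ to a random message with law $Q_x$. It is $\varepsilon$-LDP if $Q_x(A)\le e^\varepsilon Q_{x'}(A)$ for all $x,x'$ and all measurable $A$. We write $QP$ for the law of the message when the input has law $P$.

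**Definition 2 ($\alpha$-Huber corruption).** An $\alpha$-corruption of a law $R$ is any law $(1-\alpha)R+\alpha E$, where $E$ is an arbitrary probability distribution.

**Definition 3 (LTC, CTL and C-LDP-C).** Fix $\alpha_1,\alpha_2\in[0,1/2)$. A raw value $X\sim P$ is $\alpha_1$-corrupted to $U$, privatized by $Q$ to $Y$, and $\alpha_2$-corrupted to the observed report $Z$. Different users are independent. Let $\mathcal M_Q(P)$ be the set of possible laws of $Z$, namely
$$(1-\alpha_2)\,Q\big((1-\alpha_1)P+\alpha_1E_1\big)+\alpha_2E_2 .$$
The settings LTC, CTL and C-LDP-C are $(\alpha_1,\alpha_2)=(0,\alpha)$, $(\alpha,0)$ and $(\alpha,\alpha)$, respectively.

Either stage can be left clean by taking $E=R$ in Definition 2. In particular $QP\in\mathcal M_Q(P)$. All our rates are written in terms of
$$\kappa:=\alpha_1+\frac{\alpha_2}{\varepsilon},\qquad \psi(t):=\min\{1,t\}^{1-1/k}.$$
The function $\psi$ is nondecreasing and concave, with $\psi(0)=0$. Hence, for $c\ge1$,
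$$\psi(t/c)\ge\psi(t)/c,\qquad \tfrac12\big(\psi(t)+\psi(u)\big)\le\psi(t+u)\le\psi(t)+\psi(u). \tag{1}$$

**Mean estimation.** Let $\mathcal P_k$ be the class of laws with $\mathbb E|X|^k\le1$. Their means $\mu(P)$ lie in $[-1,1]$. Infima over $Q$ range over $\varepsilon$-LDP mechanisms.

**Definition 4 (Minimax mean estimation error).**
$$\phi^*_\delta:=\inf\Big\{\phi>0:\ \inf_{Q,\widehat\mu}\ \sup_{P\in\mathcal P_k}\ \sup_{R\in\mathcal M_Q(P)}R^{\otimes n}\big(|\widehat\mu-\mu(P)|>\phi\big)\le\delta\Big\}.$$

**Online MABs.** There are $K\ge2$ arms. An instance gives each arm $a$ a law $P_a\in\mathcal P_k$, with mean $r(a)$, and a report law in $\mathcal M_Q(P_a)$. As in [ZZ24], the corruption may differ between arms. Let $a^\star$ maximize $r$. In round $t\in[T]$ the learner picks $a_t$ and receives a fresh report from that arm.

**Definition 5 (Minimax clean regret).** $R^*$ is the infimum, over $Q$ and policies, of the supremum over instances of $\mathbb E\sum_{t=1}^T\big(r(a^\star)-r(a_t)\big)$.

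**Offline MABs.** The learner receives $N$ independent pairs $(a,Z)$, where $a$ is drawn from a behavior policy $\pi$ and $Z$ is a report from arm $a$. It outputs an arm $\widehat a$.

**Definition 6 (Minimax sub-optimality).** $\mathrm{SubOpt}^*$ is the infimum, over $Q$ and $\widehat a$, of the supremum of $\mathbb E[r(a^\star)-r(\widehat a)]$ over instances and behavior policies with $1/\pi(a^\star)\le\beta^\star$.

## 3 Mean Estimation

The main theorem covers the three settings with one formula.

**Theorem 1 (Mean Estimation).** *Let $\delta\in(0,1/2)$ and $n\ge1$, and put $s=\frac1\varepsilon\sqrt{\log(1/\delta)/n}$. Then*
$$\tfrac1{16}\,\psi(\kappa+s)\ \le\ \phi^*_\delta\ \le\ 7\,\psi(\kappa+s).$$

*Remark 1.* For $n\ge\log(1/\delta)/\varepsilon^2$, inequality (1) turns this into
$$\phi^*_{\delta,\mathrm{LTC}}=\Theta\Big(\min\{1,\alpha/\varepsilon\}^{1-1/k}+s^{1-1/k}\Big),\qquad \phi^*_{\delta,\mathrm{CTL}}=\Theta\Big(\alpha^{1-1/k}+s^{1-1/k}\Big),$$
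which is [ZZ24, Theorem 1]. The cap at $1$ is not written there. It matters only when $\alpha>\varepsilon$, and it is needed for uniform constants because the estimate $0$ always has error at most $1$. C-LDP-C has the LTC rate, since its $\kappa$ lies between $\alpha/\varepsilon$ and $2\alpha/\varepsilon$.

Theorem 1 follows directly from the next two propositions. We begin with the lower bound, proved in Appendix A.

**Proposition 1 (Lower Bounds).** *In the setting of Theorem 1, for every $\varepsilon$-LDP mechanism $Q$ and every estimator $\widehat\mu$, there are $P\in\mathcal P_k$ and $R\in\mathcal M_Q(P)$ such that*
$$R^{\otimes n}\Big(|\widehat\mu-\mu(P)|\ge\tfrac1{16}\psi(\kappa+s)\Big)\ \ge\ \min\{1/2,\delta^{3/4}\}\ >\ \delta .$$

*Proof sketch.* Start from data that are identically zero, and move mass $p$ to the point $p^{-1/k}$. The mean moves by $p^{1-1/k}$. The input law keeps a fraction $1-p$ of its original mass, and the message density changes by a factor $1\pm O(p\varepsilon)$. The change can therefore be forged before privatization if $p\le\alpha_1$, and after it if $p\varepsilon\le\alpha_2$. It is hidden by sampling noise if $np^2\varepsilon^2\lesssim\log(1/\delta)$. □

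**Key intuition behind the uniform constant.** With two hypotheses, guessing already succeeds half the time, so the usual two-point bounds degenerate as $\delta\to1/2$. We use four alternatives to the zero distribution. Under the zero distribution they share a single failure probability, so one of them receives at most a quarter of it.

The upper bound is attained by the following algorithm. Let $[u]_M$ denote $u$ clipped to $[-M,M]$.

> **Algorithm 1** One-bit mechanism and analyzer (parameter $M>0$)
>
> 1. **Mechanism.** On input $u$, send $+1$ with probability $\frac12+\frac{\varepsilon[u]_M}{6M}$, and send $-1$ otherwise.
> 2. **Score.** Set $w(z)=3M/\varepsilon$ if $z=+1$, and $w(z)=-3M/\varepsilon$ for every other report $z$.
> 3. **Analyzer.** Return $\widehat\mu=\frac1n\sum_{i=1}^n w(Z_i)$.

**Proposition 2 (Upper Bounds).** *The mechanism in Algorithm 1 is $\varepsilon$-LDP. In the setting of Theorem 1, run the algorithm with $M=(\kappa+s)^{-1/k}$ if $\kappa+s\le1$, and return $0$ otherwise. Then, for every $P\in\mathcal P_k$ and every corruption, $|\widehat\mu-\mu(P)|\le7\psi(\kappa+s)$ with probability at least $1-\delta$.*

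The proof is in Appendix B. The scores are bounded and i.i.d. *even after corruption*. Corruption only shifts their expectation, so there is no need to count corrupted samples.

## 4 Online MABs

**Theorem 2 (Online MABs).** *For all $K\ge2$ and $T\ge1$,*
$$\frac{T}{280}\,\psi\Big(\kappa+\frac1\varepsilon\sqrt{\frac KT}\Big)\ \le\ R^*\ \le\ 11\,T\,\psi\Big(\kappa+\frac1\varepsilon\sqrt{\frac{K\log K}T}\Big).$$

*Remark 2.* For $T\ge K/\varepsilon^2$, inequality (1) gives
$$R^*=\widetilde\Theta\Big(T\psi(\kappa)+T^{\frac{k+1}{2k}}(K/\varepsilon^2)^{\frac{k-1}{2k}}\Big).$$
Taking $\kappa=\alpha/\varepsilon$ and $\kappa=\alpha$ recovers [ZZ24, Theorem 2], with the cap explained in Remark 1.

We again start with the lower bound, proved in Appendix C.

**Proposition 3 (Regret Lower Bounds).** *Let $s=\frac1\varepsilon\sqrt{K/T}$. Every $\varepsilon$-LDP mechanism and policy have regret at least $T\psi(\kappa+s)/280$ on some instance.*

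For the upper bound, Algorithm 1 turns each arm into a Bernoulli arm. We play these arms with Exp3 [ACFS02], in the form given in [BC12].

> **Algorithm 2** Online MABs (parameter $M$)
>
> Users run the mechanism of Algorithm 1. Set $\lambda=\sqrt{2\log K/(KT)}$ and $L_0\equiv0$. In each round $t$:
>
> 1. Draw $a_t$ from the distribution $q_t(a)\propto e^{-\lambda L_{t-1}(a)}$.
> 2. Observe $Z_t$ and set $\ell_t=\mathbf 1\{Z_t\ne+1\}$.
> 3. Set $L_t(a)=L_{t-1}(a)+\ell_t\mathbf 1\{a_t=a\}/q_t(a)$ for all $a$.

**Proposition 4 (Regret Upper Bounds).** *Let $s=\frac1\varepsilon\sqrt{K\log K/T}$. Algorithm 2 with $M=(\kappa+s)^{-1/k}$ has regret at most $11\,T\psi(\kappa+s)$ on every instance.*

**Comparisons to related work.** The upper bound of [ZZ24] has $\log T$ in place of $\log K$, and an additional burn-in term. Their algorithm is anytime, whereas ours is tuned to $T$, as Definition 5 allows. Appendix D proves Proposition 4 and notes that a known Bernoulli bandit policy removes the logarithm altogether.

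## 5 Offline MABs

The offline bounds use the two-arm construction and the pessimistic rule of Rashidinejad et al. [RZMJR21], as do those of [ZZ24]. The proofs are in Appendices E and F.

**Proposition 5 (Sub-optimality Lower Bounds).** *Let $\beta^\star\ge2$, $N\ge1$ and $s=\frac1\varepsilon\sqrt{\beta^\star/N}$. Then $\mathrm{SubOpt}^*\ge\psi(\kappa+s)/36$.*

> **Algorithm 3** Offline MABs (parameter $M$)
>
> Users run the mechanism of Algorithm 1. Let $N_a$ be the number of reports from arm $a$. Among arms with $N_a\ge1$, return one that maximizes its average score minus the penalty
> $$b(a)=\frac{3M}\varepsilon\sqrt{\frac{2\log(2KN)}{N_a}}.$$

**Proposition 6 (Sub-optimality Upper Bounds).** *Let $\beta^\star\ge1$, $N\ge1$ and $s=\frac1\varepsilon\sqrt{\beta^\star\log(2KN)/N}$. Algorithm 3 with $M=(\kappa+s)^{-1/k}$ has expected sub-optimality at most $24\,\psi(\kappa+s)$.*

## 6 Conclusion

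In all three problems, the order of privacy and corruption affects the rate only through $\kappa=\alpha_1+\alpha_2/\varepsilon$. A pointwise bound on one likelihood ratio shows that this cost is unavoidable. The bias of a one-bit report shows that it can be attained.

## A Proof of Proposition 1

If a law $\mathbb P'$ has density $G$ with respect to $\mathbb P$, then Cauchy–Schwarz gives, for every event $A$,
$$\mathbb P'(A)^2=\big(\mathbb E_{\mathbb P}[G\mathbf 1_A]\big)^2\le\mathbb E_{\mathbb P}[G^2]\;\mathbb P(A). \tag{2}$$
Privacy enters the lower bounds only through the next lemma.

**Lemma 1.** *Let $Q$ be $\varepsilon$-LDP, and let $S=(1-p)D_0+pD_x$ with $p\in(0,1]$ and $x\in\mathbb R$.*

*(a) If $p\le\max\{\alpha_1,\alpha_2/\varepsilon\}$, then $QS\in\mathcal M_Q(D_0)$.*

*(b) $QS$ has a density $g$ with respect to $Q_0$, and $\int g^2\,dQ_0\le1+3p^2\varepsilon^2$.*

*Proof.* By privacy, $f=dQ_x/dQ_0$ exists and can be taken to lie in $[e^{-\varepsilon},e^\varepsilon]$. Since $\varepsilon\le1$, we have $-\varepsilon\le f-1\le(e-1)\varepsilon\le\sqrt3\,\varepsilon$. The density of $QS$ is $g=1+p(f-1)$, so
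$$-p\varepsilon\le g-1\le\sqrt3\,p\varepsilon .$$
Part (b) follows from $\int g^2\,dQ_0=1+\int(g-1)^2\,dQ_0$.

For (a), note that if $\alpha>0$ and two laws satisfy $R'\ge(1-\alpha)R$, then $R'$ is an $\alpha$-corruption of $R$: take $E=(R'-(1-\alpha)R)/\alpha$. If $p\le\alpha_1$, then $S\ge(1-\alpha_1)D_0$, so the first stage can turn $D_0$ into $S$. If $p\varepsilon\le\alpha_2$, then $QS\ge(1-\alpha_2)Q_0$, so the second stage can turn $Q_0$ into $QS$. In each case, leave the other stage clean. □

*Proof of Proposition 1.* Put
$$p=\min\big\{1,\max\{\alpha_1,\alpha_2/\varepsilon,s/2\}\big\},\qquad m=p^{1-1/k}.$$
The inner maximum is at least $(\kappa+s)/4$, so $m\ge\psi(\kappa+s)/4$ by (1). For $j\in\{0,\pm1,\pm2\}$, let $x_j=\frac j2p^{-1/k}$ and define
$$S_j=(1-p)D_0+pD_{x_j},\qquad \mathbb P_j=(QS_j)^{\otimes n},\qquad A_j=\big\{|\widehat\mu-jm/2|<m/4\big\}.$$
The law $S_j$ has mean $jm/2$ and $k$-th absolute moment $|j/2|^k\le1$. Also $S_0=D_0$, and the five events $A_j$ are disjoint.

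Suppose the proposition fails. Then, for every $P\in\mathcal P_k$ and every corruption, an error of at least $m/4$ has probability less than $\min\{1/2,\delta^{3/4}\}$. In particular,
$$\mathbb P_j(A_j)>1/2\quad\text{for all }j,\qquad \mathbb P_0(A_0^c)<\delta^{3/4}.$$

**Case 1: $p\le\max\{\alpha_1,\alpha_2/\varepsilon\}$.** By Lemma 1(a), $\mathbb P_1$ is also a possible law of the reports when $P=D_0$. Hence the disjoint events $A_0$ and $A_1$ both have $\mathbb P_1$-probability above $1/2$, a contradiction.

**Case 2: otherwise.** Now $p\le s/2$. The four events $A_j$ with $j\ne0$ are disjoint subsets of $A_0^c$, so one of them has $\mathbb P_0(A_j)<\delta^{3/4}/4$. By (2), independence and Lemma 1(b),
$$\mathbb P_j(A_j)^2\le e^{3np^2\varepsilon^2}\,\mathbb P_0(A_j)\le\delta^{-3/4}\,\mathbb P_0(A_j)<1/4 .$$
This contradicts $\mathbb P_j(A_j)>1/2$. □

## B Proof of Proposition 2

We use Hoeffding's inequality [Hoe63] in the following form. The average of $n$ independent variables with values in $[-B,B]$ is within $B\sqrt{2\log(2/\delta)/n}$ of its expectation with probability at least $1-\delta$.

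**Lemma 2.** *Under Algorithm 1, for every $P\in\mathcal P_k$ and every corruption,*
$$|\mathbb E\,w(Z)-\mu(P)|\le M^{1-k}+4M\kappa .$$

*Proof.* Let $X,U,Y,Z$ be as in Definition 3. By construction, $\mathbb E\,w(Y)=\mathbb E[U]_M\in[-M,M]$. It remains to add the effects of clipping and of the two corruptions:
$$\begin{aligned}
|\mathbb E[X]_M-\mathbb EX|&\le\mathbb E\big[|X|\mathbf 1\{|X|>M\}\big]\le M^{1-k},\\
|\mathbb E[U]_M-\mathbb E[X]_M|&\le2M\alpha_1,\\
|\mathbb E\,w(Z)-\mathbb E\,w(Y)|&\le\alpha_2(3M/\varepsilon+M)\le4M\alpha_2/\varepsilon .\qquad\square
\end{aligned}$$

*Proof of Proposition 2.* **Privacy.** For every input, each of the two messages has probability in $[\frac{3-\varepsilon}6,\frac{3+\varepsilon}6]$. For $\varepsilon\le1$ we have $\frac{3+\varepsilon}{3-\varepsilon}\le1+\varepsilon\le e^\varepsilon$.

**Utility.** If $\kappa+s>1$, the estimate $0$ has error at most $1=\psi(\kappa+s)$. Otherwise, apply Hoeffding's inequality to the i.i.d. scores with $B=3M/\varepsilon$. Since $\log(2/\delta)\le2\log(1/\delta)$, we get $|\widehat\mu-\mathbb E\,w(Z)|\le6Ms$ with probability at least $1-\delta$. On this event, Lemma 2 gives
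$$|\widehat\mu-\mu(P)|\le M^{1-k}+6M(\kappa+s)=7(\kappa+s)^{1-1/k}.\qquad\square$$

This completes the proof of Theorem 1.

## C Proof of Proposition 3

*Proof.* As in [ACFS02], we hide one good arm among identical ones. Put
$$p=\min\big\{1,\max\{\alpha_1,\alpha_2/\varepsilon,s/5\}\big\},\qquad S=(1-p)D_0+pD_{p^{-1/k}} .$$
Then $S\in\mathcal P_k$ has mean $m=p^{1-1/k}\ge\psi(\kappa+s)/7$. In instance $i\in[K]$, arm $i$ has law $S$ and all other arms have law $D_0$. The regret on this instance is $m\,\mathbb E[T-N_i]$, where $N_i$ counts the pulls of arm $i$. It suffices to find an instance with regret at least $mT/40$.

**Case 1: $p\le\max\{\alpha_1,\alpha_2/\varepsilon\}$.** By Lemma 1(a), corruption can give every arm the report law $QS$ in every instance. The law of the play is then the same for all $i$. Some $i$ has $\mathbb EN_i\le T/2$, and the regret on instance $i$ is at least $mT/2$.

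**Case 2: otherwise.** Now $p\le s/5$, and we use no corruption. Let $\mathbb P_i$ refer to instance $i$, and $\mathbb P_0$ to the instance in which all arms have law $D_0$. Choose $i$ with $\mathbb E_0N_i\le T/K$. Let $n=\lfloor3T/(2K)\rfloor$ and $A=\{N_i>n\}$. Markov's inequality gives $\mathbb P_0(A)\le2/3$.

Draw each arm's sequence of reports in advance. The event $A$ says that the learner asks for an $(n+1)$-st report from arm $i$. It is therefore determined by the first $n$ reports of arm $i$, the reports of the other arms, and the learner's own randomness. On these variables, the density of $\mathbb P_i$ with respect to $\mathbb P_0$ is a product of $n$ independent copies of $g$. By (2) and Lemma 1(b),
$$\mathbb P_i(A)^2\le\tfrac23e^{3np^2\varepsilon^2}\le\tfrac23e^{9/50}<0.81 .$$
So $N_i\le n\le3T/4$ with $\mathbb P_i$-probability at least $1/10$, and the regret is at least $mT/40$. □

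## D Proof of Proposition 4

*Proof.* Regret never exceeds $2T$, so assume $\kappa+s\le1$. Let $\nu(a)$ be the probability that a report from arm $a$ differs from $+1$. The mean score of this arm is $\frac{3M}\varepsilon(1-2\nu(a))$, so Lemma 2 gives
$$r(a^\star)-r(a)\le2M^{1-k}+8M\kappa+\frac{6M}\varepsilon\big(\nu(a)-\nu(a^\star)\big). \tag{3}$$

We include the standard Exp3 calculation [BC12]. Let $\Phi_t=\sum_ae^{-\lambda L_t(a)}$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\log(1+x)\le x$, we get
$$\log\frac{\Phi_t}{\Phi_{t-1}}\le-\lambda\ell_t+\frac{\lambda^2}{2q_t(a_t)} .$$
Sum over $t$, and use $\Phi_0=K$ and $\Phi_T\ge e^{-\lambda L_T(a^\star)}$. Then take expectations, with $\mathbb E\ell_t=\mathbb E\nu(a_t)$, $\mathbb EL_T(a^\star)=T\nu(a^\star)$ and $\mathbb E[1/q_t(a_t)]=K$. This yields
$$\mathbb E\sum_{t=1}^T\big(\nu(a_t)-\nu(a^\star)\big)\le\frac{\log K}\lambda+\frac{\lambda KT}2=\sqrt{2KT\log K}. \tag{4}$$
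By (3) and (4), the regret is at most $T(2M^{1-k}+8M\kappa+9Ms)\le11\,T\psi(\kappa+s)$. □

*Remark 3.* For $T\ge K$ and i.i.d. rewards in $[0,1]$, the MOSS policy has expected regret at most $C\sqrt{KT}$, with $C$ an absolute constant [AB09]. Running it on the rewards $1-\ell_t$ replaces the bound in (4) by $C\sqrt{KT}$. With $s=\frac1\varepsilon\sqrt{K/T}$ and $M=(\kappa+s)^{-1/k}$, inequality (3) and Proposition 3 then give $R^*=\Theta(T\psi(\kappa+s))$, with no logarithm. Theorem 2 does not rely on this remark.

## E Proof of Proposition 5

*Proof.* Put $p=\min\{1,\max\{\alpha_1,\alpha_2/\varepsilon,s/4\}\}$, and define $S$ and $m$ from $p$ as in Appendix C. Then $m\ge\psi(\kappa+s)/6$.

Let $\pi(2)=1/\beta^\star$ and $\pi(1)=1-1/\beta^\star\ge1/\beta^\star$. Arm 1 has law $D_{m/2}$. Arm 2 has law $D_0$ in instance 0 and law $S$ in instance 1. Any other arms have law $D_0$. Write $\mathbb P_0,\mathbb P_1$ for the laws of the dataset, and let $A=\{\widehat a=2\}$. The expected sub-optimality is at least $\frac m2\mathbb P_0(A)$ in instance 0, and at least $\frac m2\mathbb P_1(A^c)$ in instance 1.

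If $p\le\max\{\alpha_1,\alpha_2/\varepsilon\}$, Lemma 1(a) lets corruption make $\mathbb P_0=\mathbb P_1$. Otherwise $p\le s/4$, and we use no corruption. One pair $(a,Z)$ then has likelihood ratio $g(Z)$ if $a=2$, and $1$ if not. By Lemma 1(b), its second moment is at most $1+3p^2\varepsilon^2/\beta^\star\le1+3/(16N)$.

In both cases (2) gives $\mathbb P_1(A)^2\le e^{3/16}\,\mathbb P_0(A)$. Since $e^{3/16}/3<4/9$, either $\mathbb P_0(A)\ge1/3$ or $\mathbb P_1(A^c)\ge1/3$. So one of the two instances has expected sub-optimality at least $m/6$. □

## F Proof of Proposition 6

*Proof.* Sub-optimality never exceeds $2$, so assume $\kappa+s\le1$. Let $\bar w(a)$ be the mean score of arm $a$.

Condition on the sampled arms. By Hoeffding's inequality and a union bound, with probability at least $1-1/N$ every sampled arm has average score within $b(a)$ of $\bar w(a)$. By Chebyshev's inequality, $N_{a^\star}\ge N/(2\beta^\star)$ with probability at least $1-4\beta^\star/N$.

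On these two events, the choice of $\widehat a$ gives $\bar w(a^\star)-\bar w(\widehat a)\le2b(a^\star)\le12Ms$. Lemma 2 then yields
$$r(a^\star)-r(\widehat a)\le2M^{1-k}+8M\kappa+12Ms\le14\,\psi(\kappa+s).$$
The two failure events add at most $10\beta^\star/N\le10s^2\le10\,\psi(\kappa+s)$ to the expectation. □
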